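\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\def\la{\lambda}
\def\be{\beta}
\def\al{\alpha}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\Ez{\mathbb{E}_{\mathbf z}}
\def\HK{\mathcal{H}_K}
\def\cE{\mathcal{E}}
\def\cD{\mathcal{D}}
\def\fz{f_{\mathbf z}^\epsilon}

\title{\large\textsc{Learning Rates with $q$-norm Loss and Threshold:\\
A Short Proof by Convexity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the learning rates of Hu and Yao for kernel
regression with the $\epsilon$-insensitive $q$-norm loss. Bernstein's inequality
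is applied to one finite net of one ball, and convexity keeps the estimator inside
that ball. No iteration, peeling, chaining or concentration inequality for suprema
is needed. The power index obtained is never smaller than theirs. The proof also
yields the right power of the confidence term, which corrects their statement when
the rate is faster than $T^{-1/2}$.
\end{abstract}

\section{Introduction}
We study regularized regression with the loss $\psi_q(v)=|v|^q$, $q>1$, and its
thresholded form $\psi_q^\epsilon(v)=(\max\{|v|-\epsilon,0\})^q$, $\epsilon\geq0$.
The threshold goes back to Vapnik \cite{Vapnik}, and thresholds decreasing with the
sample size were analyzed for $q=1$ in \cite{XHZ}. For $q>1$, learning rates are
the main result of Hu and Yao \cite[Theorem 2]{HY}. Our purpose is to prove that
result in a simpler way.

The difficulty is that the sample error depends on the norm of the estimator, for
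which only a crude bound is available at the outset. Hu and Yao apply a ratio
probability inequality on a sequence of shrinking balls and solve a recursion for
the radii, a technique found in \cite{SS,WYZ}. The oracle inequalities of
Steinwart, Hush and Scovel \cite{SHS} and of \cite[Chapter 7]{SCbook} avoid the
recursion; see \cite{SLS} for a recent framework covering more algorithms. That
route gives sharper rates for spaces of small capacity, but it rests on
Talagrand's inequality, peeling and estimates of local Rademacher averages.

We use instead van de Geer's idea of testing a point on the segment between the
estimator and a fixed comparison function
\cite[Lemma 4.2 and proof of Theorem 3.1]{vdG}. Related analyses of kernel methods
with Lipschitz losses are in \cite{ACL,Chinot}. Those works assume a margin or
Bernstein condition for unprojected functions and bound the supremum of an
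empirical process. In our problem the estimator is projected, and the projected
loss is not convex. The observation of this paper is that this does no harm,
because only the norm has to be controlled along the segment. A single finite net
then suffices, and the only outside result needed for the general rate is
Bernstein's inequality.

The setting is that of \cite{HY}. Let $X$ be a compact metric space and $\rho$ a
Borel probability measure on $X\times\RR$ with marginal $\rho_X$. Its conditional
distributions $\rho_x$ are supported in $[-\frac12,\frac12]$. The {\it
generalization error} $\cE(f)=\int\psi_q(f(x)-y)\,d\rho$ is minimized by the
function $f_q$ whose value $f_q(x)\in[-\frac12,\frac12]$ minimizes
$v\mapsto\int\psi_q(v-y)\,d\rho_x(y)$. Let $\HK$ be the reproducing kernel Hilbert
space of a Mercer kernel $K$ on $X$, so that $\|f\|_\infty\leq\kappa\|f\|_K$ with
$\kappa=\sup_x\sqrt{K(x,x)}$. Given an independent sample
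$\mathbf z=\{(x_i,y_i)\}_{i=1}^T$ from $\rho$ and $\la>0$, the estimator is
\begin{equation}\label{alg}
\fz=\arg\min_{f\in\HK}J(f),\qquad
J(f)=\frac1T\sum_{i=1}^T\psi_q^\epsilon(f(x_i)-y_i)+\la\|f\|_K^2 .
\end{equation}
As in \cite{CWYZ}, it is followed by the {\it projection}
$\pi(f)=\max\{-1,\min\{f,1\}\}$.

For $\mu>0$, the {\it regularization error} is
$$\cD(\mu)=\min_{f\in\HK}\big\{\cE(f)-\cE(f_q)+\mu\|f\|_K^2\big\},$$
and $f_\mu$ denotes the minimizer. The approximation assumption is that, for some
$0<\be\leq1$ and $\cD_0>0$,
\begin{equation}\label{app}
\cD(\mu)\leq\cD_0\mu^\be,\qquad\forall\mu>0.
\end{equation}
Write $B_R=\{f\in\HK:\|f\|_K\leq R\}$, and let $\mathcal N(B_R,s)$ be the least
number of balls of radius $s$ in $C(X)$ that cover $B_R$. The capacity assumption
is that, for some $k>0$ and $C_k>0$,
\begin{equation}\label{cover}
\log\mathcal N(B_1,s)\leq C_ks^{-k},\qquad\forall s>0.
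\end{equation}

We begin with the special case treated in \cite[Theorem 1]{HY}. There the kernel is
$C^\infty$, which serves only to provide (\ref{cover}) for every $k>0$; see
\cite{Zhou}.

\begin{theorem}\label{special}
Let (\ref{cover}) hold for every $k>0$, and let $f_q\in\HK$ with
$\|f_q\|_\infty\leq\frac14$. Suppose that, for some $\varphi>0$, each $\rho_x$ has
density $2^{2\varphi+1}(\varphi+1)|y-f_q(x)|^\varphi$ on $|y-f_q(x)|\leq\frac14$.
If $\la=\epsilon=T^{-\frac{q+\varphi+1}{2(q+\varphi)}}$ and $0<\delta<1$, then with
confidence $1-\delta$,
$$\|\pi(\fz)-f_q\|_{L^{q+\varphi+1}_{\rho_X}}
\leq C'\sqrt{\log\frac3\delta}\;T^{-\frac1{2(q+\varphi)}},$$
where $C'$ depends on neither $T$ nor $\delta$.
\end{theorem}

The general result involves a noise condition of the kind introduced by Steinwart
and Christmann \cite{SC}.

\begin{definition}
Let $0<p\leq\infty$ and $w>0$. The measure $\rho$ is of $p$-average type $w$ if
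there are functions $a:X\to(0,1]$ and $b:X\to(0,\infty)$ with
$(ba^w)^{-1}\in L^p_{\rho_X}$ such that, for all $x\in X$ and $0<s\leq a(x)$,
\begin{equation}\label{type}
\min\big\{\rho_x([f_q(x),f_q(x)+s]),\ \rho_x([f_q(x)-s,f_q(x)])\big\}\geq b(x)s^w.
\end{equation}
\end{definition}

The normalization $a\leq1$ is also that of \cite{HY}, where it appears in the proof
of Theorem 3. With $\frac p{p+1}=1$ for $p=\infty$, put
$$\theta=\min\Big\{\frac2{q+w},\frac p{p+1}\Big\},\qquad r=\frac{p(q+w)}{p+1}.$$

\begin{theorem}\label{main}
Let $\rho$ be of $p$-average type $w$, and assume (\ref{app}) and (\ref{cover}).
Let $\la=T^{-\al}$ and $\epsilon=T^{-\eta}$, where $0<\al\leq1$, $0<\eta\leq\infty$,
and $\eta=\infty$ means $\epsilon=0$. Set
\begin{equation}\label{gamma}
\gamma=\min\Big\{\eta,\ \al\be,\ 1-\frac{q(1-\be)\al}2,\
\frac{2-\al k}{4+k-2\theta}\Big\}.
\end{equation}
If $\gamma>0$ and $0<\delta<1$, then with confidence $1-\delta$,
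\begin{align}
\cE(\pi(\fz))-\cE(f_q)&\leq C\Big(\frac{\log(3/\delta)}T\Big)^{\gamma},
\label{excess}\\
\|\pi(\fz)-f_q\|_{L^r_{\rho_X}}&\leq
C\Big(\frac{\log(3/\delta)}T\Big)^{\frac\gamma{q+w}},\label{rate}
\end{align}
where $C$ depends on neither $T$ nor $\delta$.
\end{theorem}

The rate of Hu and Yao follows by comparing power indices. For $\xi>0$, their index
is
$$\Lambda=\frac1{q+w}\min\Big\{\eta,\ \al\be,\ 1-\frac{q(1-\be)\al}2,\
\frac1{2-\theta},\ \frac1{2+k-\theta}-\frac{k\vartheta}{1+k}\Big\},$$
where
\begin{align*}
\vartheta=\max\Big\{&\frac{\al-\eta}2,\ \frac{\al(1-\be)}2,\
\frac\al2+\frac{q(1-\be)\al}4-\frac12,\ \frac\al2-\frac1{2(2-\theta)},\\
&\frac{[\al(2+k-\theta)-1](1+k)}{(2+k-\theta)(2+k)}+\xi\Big\}.
\end{align*}

\begin{corollary}\label{HYrate}
Let $\rho$, $K$, $\la$ and $\epsilon$ be as in Theorem \ref{main}, with $\gamma$ of
any sign. For $\xi>0$ and $0<\delta<1$, with confidence $1-\delta$,
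\begin{equation}\label{HYbound}
\|\pi(\fz)-f_q\|_{L^r_{\rho_X}}\leq
C^*\Big(\log\frac3\delta\Big)^{\max\{\frac12,\Lambda\}}T^{-\Lambda},
\end{equation}
where $C^*$ does not depend on $T$, $\delta$ or $\xi$.
\end{corollary}

\begin{remark}
The bound stated in \cite[Theorem 2]{HY} is
$C^*(\log\frac3\xi)^2\sqrt{\log\frac3\delta}\,T^{-\Lambda}$, under the further
restriction $\vartheta<\frac{1+k}{k(2+k-\theta)}$. We need neither this restriction
nor the factor in $\xi$, which comes from the number of iterations. Thus
(\ref{HYbound}) gives their bound whenever $\Lambda\leq\frac12$, and in particular
whenever $q+w\geq2$. For $\Lambda>\frac12$ it gives their rate $T^{-\Lambda}$, with
the power $\Lambda$ in place of $\frac12$ on $\log\frac3\delta$. This change cannot
be avoided. Proposition \ref{sharp} shows that the bound with the square root is
false for every choice of parameters with $\Lambda>\frac12$.
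\end{remark}

\section{Comparison Theorem and Variance Bound}
For a bounded measurable function $f$, write
$$g_f(x,y)=\psi_q(f(x)-y)-\psi_q(f_q(x)-y).$$
Let $\EE$ denote the mean under $\rho$ and $\Ez$ the mean over the sample, so that
$\EE g_f=\cE(f)-\cE(f_q)\geq0$. Throughout, $|y|\leq\frac12$. We use repeatedly that
$\psi_q$ has Lipschitz constant $L=q2^{q-1}$ on $[-2,2]$, and that
\begin{equation}\label{clip}
|\pi(f)(x)-y|\leq\min\{2,|f(x)-y|\}.
\end{equation}

The next inequality is \cite[Theorem 3]{HY} up to the constant, and is modeled on
\cite{SC}. We obtain it by subtracting a tangent line from the loss.

\begin{theorem}\label{comparison}
Let $\rho$ be of $p$-average type $w$, and put
$C_r=2\|(ba^w)^{-1}\|_{L^p_{\rho_X}}^{1/(q+w)}$. Every measurable $f:X\to[-1,1]$
satisfies
$$\|f-f_q\|_{L^r_{\rho_X}}\leq C_r(\EE g_f)^{\frac1{q+w}}.$$
\end{theorem}

\begin{proof}
Fix $x$, and put $m=f_q(x)$ and $h=f(x)-m$, so that $|h|\leq2$. By convexity,
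$$\Delta(y):=\psi_q(m+h-y)-\psi_q(m-y)-h\psi_q'(m-y)\geq0.$$
Since $m$ is a minimizer, $\int\psi_q'(m-y)\,d\rho_x=0$, and hence
$\int g_f\,d\rho_x=\int\Delta\,d\rho_x$. Suppose $h>0$; the case $h<0$ is symmetric.
For $0\leq s\leq h/2$,
$$\Delta(m+s)=(h-s)^q-s^q+qhs^{q-1}\geq(h/2)^q.$$
Integrating over $[m,m+a(x)h/2]$ only and using (\ref{type}), we get
\begin{equation}\label{pointwise}
\int g_f(x,y)\,d\rho_x(y)\geq b(x)a(x)^w\big(|f(x)-f_q(x)|/2\big)^{q+w}.
\end{equation}
H\"older's inequality $\|FG\|_{p/(p+1)}\leq\|F\|_p\|G\|_1$, with $F=(ba^w)^{-1}$ and
$G=\int g_f\,d\rho_x$, completes the proof.
\end{proof}

The variance bound now follows as in \cite{SC}. To include functions with large
values, we split off the projected part, as is done in \cite{SCbook,HY}.

\begin{lemma}\label{variance}
Let $\rho$ be of $p$-average type $w$. There is a constant $C_\theta$ such that
every bounded measurable $f$ satisfies, with $M_f=(1+\|f\|_\infty)^q$,
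$$|g_f|\leq M_f,\qquad \EE g_f^2\leq2C_\theta(\EE g_f)^\theta+2M_f\,\EE g_f.$$
\end{lemma}

\begin{proof}
Both terms of $g_f$ lie in $[0,M_f]$, which gives the first bound. Let
$\nu=\min\{2,r\}=\theta(q+w)$ and $C_\theta=4L^2C_r^\nu$. As $|\pi(f)-f_q|\leq2$,
Theorem \ref{comparison} gives
$$\EE g_{\pi(f)}^2\leq4L^2\,\EE|\pi(f)-f_q|^\nu
\leq4L^2\|\pi(f)-f_q\|_{L^r_{\rho_X}}^\nu\leq C_\theta(\EE g_{\pi(f)})^\theta.$$
By (\ref{clip}), $g_f=g_{\pi(f)}+\tilde g$ with $0\leq\tilde g\leq M_f$. Both summands
have nonnegative mean, so each mean is at most $\EE g_f$. Now take the mean of
$g_f^2\leq2g_{\pi(f)}^2+2M_f\tilde g$.
\end{proof}

The noise condition enters the proof of Theorem \ref{main} only through
(\ref{pointwise}). The two remarks below exploit this; Theorem \ref{main} and
Corollary \ref{HYrate} do not depend on them.

\begin{remark}\label{nonoise}
If $q+w\geq2$, Theorem \ref{main} holds without any noise condition. Indeed,
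Taylor's formula gives the familiar uniform convexity estimate
$$\Delta(y)=q(q-1)h^2\int_0^1(1-s)|m+sh-y|^{q-2}ds\geq c_q|h|^{\max\{q,2\}}$$
with $c_q>0$. For $q\leq2$ the inequality follows from $|m+sh-y|\leq2$, and for $q>2$
from $\inf_{v\in\RR}\int_0^1(1-s)|v+s|^{q-2}ds>0$. So (\ref{pointwise}) holds with
$c_q$ in place of $ba^w$.
\end{remark}

\begin{remark}
The proof in \cite{HY} excludes $q=1$. Ours covers it if the point $f_q(x)$ is
removed from both intervals in (\ref{type}), as in \cite{SC}. One reads
$\psi_1'(m-y)$ as the sign of $m-y$, with its value at $y=m$ chosen in $[-1,1]$ so
that the integral vanishes. This is possible because $m$ is a median. Nothing else
changes.
\end{remark}

\section{Sample Error and Error Decomposition}
Bernstein's inequality \cite[Chapter 2]{BLM} states that if $|g-\EE g|\leq B$ and $g$
has variance at most $\sigma^2$, then for every $s>0$,
$$\mathrm{Prob}\big\{|\Ez g-\EE g|>s\big\}
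\leq2\exp\Big\{-\frac{Ts^2}{2\sigma^2+2Bs/3}\Big\}.$$
We need the sample error only for one fixed function at a time.

\begin{lemma}\label{sample}
Let $\rho$ be of $p$-average type $w$, and put $c=(16C_\theta+19)^{-1}$. For a
bounded measurable $f$ and $u>0$, the inequality
\begin{equation}\label{good}
|\Ez g_f-\EE g_f|\leq\tfrac12(\EE g_f+u)
\end{equation}
fails with probability at most $2\exp\{-cT\min\{u^{2-\theta},u/M_f\}\}$.
\end{lemma}

\begin{proof}
Let $v=\EE g_f+u\geq u$. By Lemma \ref{variance}, we may take $s=v/2$, $B=2M_f$ and
$\sigma^2=2C_\theta v^\theta+2M_fv$. Then
\[
\frac{s^2}{2\sigma^2+2Bs/3}\geq\frac{v^2}{16C_\theta v^\theta+19M_fv}
\geq c\min\{u^{2-\theta},u/M_f\}.\qedhere
\]
\end{proof}

The following deterministic lemma takes the place of the iteration.

\begin{lemma}\label{convex}
Let $\mu\geq\la$, and let $u>0$ satisfy $u\geq\max\{\cD(\mu),L\epsilon\}$. Put
$R=\sqrt{6u/\la}$, and let the balls of radius $u/L$ about $F_1,\dots,F_N\in C(X)$
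cover $B_R$. If (\ref{good}) holds for $f_\mu,\pi(F_1),\dots,\pi(F_N)$, then
$$\cE(\pi(\fz))-\cE(f_q)\leq10u.$$
\end{lemma}

\begin{proof}
Consider any $f\in B_R$ with $J(f)\leq J(f_\mu)$. Choose $j$ with
$\|f-F_j\|_\infty\leq u/L$. Then $|g_{\pi(f)}-g_{\pi(F_j)}|\leq u$, so (\ref{good})
gives
$$\Ez g_{\pi(f)}\geq\tfrac12\EE g_{\pi(F_j)}-\tfrac32u
\geq\tfrac12\EE g_{\pi(f)}-2u.$$
On the other hand, $\psi_q^\epsilon\leq\psi_q$ everywhere, and
$\psi_q(\pi(f)(x)-y)\leq\psi_q^\epsilon(f(x)-y)+L\epsilon$ by (\ref{clip}). Hence
$J(f)\leq J(f_\mu)$ and (\ref{good}) for $f_\mu$ give
$$\Ez g_{\pi(f)}+\la\|f\|_K^2\leq\Ez g_{f_\mu}+\la\|f_\mu\|_K^2+L\epsilon
\leq\tfrac32\cD(\mu)+\tfrac12u+L\epsilon\leq3u.$$
Together, these show that
\begin{equation}\label{key}
\tfrac12\EE g_{\pi(f)}+\la\|f\|_K^2\leq5u
\qquad\hbox{if $f\in B_R$ and $J(f)\leq J(f_\mu)$}.
\end{equation}

Now $\la\|f_\mu\|_K^2\leq\cD(\mu)\leq u$, so $f_\mu\in B_R$. If $\fz$ were outside
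$B_R$, the segment from $f_\mu$ to $\fz$ would contain a function $f$ with
$\|f\|_K=R$. Since $J$ is convex and $J(\fz)\leq J(f_\mu)$, it would satisfy
$J(f)\leq J(f_\mu)$, and (\ref{key}) would give $6u=\la R^2\leq5u$. Therefore
$\fz\in B_R$, and (\ref{key}) applies to $\fz$ itself.
\end{proof}

\section{Estimating Total Error without Iteration}
It remains to choose $\mu$ and $u$ and to add up $N+1$ probabilities.

\begin{proof}[Proof of Theorem \ref{main}]
By Theorem \ref{comparison}, it suffices to prove (\ref{excess}). Put
$t=\log\frac3\delta>1$. The left side of (\ref{excess}) is at most $2^q$, so we may
assume $t\leq T$. Let
$$\tau=(t/T)^\gamma\in[T^{-\gamma},1],\qquad\mu=(t/T)^\al\in[\la,1].$$
The first three entries of (\ref{gamma}) give
\begin{equation}\label{three}
\epsilon\leq\tau,\qquad\mu^\be\leq\tau,\qquad\mu^{-q(1-\be)/2}\leq T\tau/t.
\end{equation}
The fourth says that $\gamma(2-\theta)+\frac k2(\al+\gamma)\leq1$, whence
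\begin{equation}\label{fourth}
T\tau^{2-\theta}\geq t,\qquad
T\tau^{2-\theta}\geq T^{k(\al+\gamma)/2}\geq(\la\tau)^{-k/2}.
\end{equation}

Take $u=A\tau$, with a constant $A\geq\max\{1,\cD_0,L\}$ to be fixed below. By
(\ref{app}) and (\ref{three}), $u$ is admissible in Lemma \ref{convex}. By
(\ref{cover}) and (\ref{fourth}), the cover in that lemma can be chosen,
independently of the sample, with
$$\log N\leq C_k(LR/u)^k=C_k\Big(\frac{6L^2}{\la u}\Big)^{k/2}
\leq A_1T\tau^{2-\theta},\qquad A_1=C_k(6L^2)^{k/2}.$$
We have $M_{\pi(F_j)}\leq2^q$. Also
$\|f_\mu\|_\infty\leq\kappa\sqrt{\cD(\mu)/\mu}$, so (\ref{app}) and (\ref{three})
give
$$M_{f_\mu}\leq A_2\mu^{-q(1-\be)/2}\leq A_2T\tau/t,\qquad
A_2=(1+\kappa\sqrt{\cD_0})^q.$$
Both $u$ and $u^{2-\theta}$ are at least $A\tau^{2-\theta}$. By Lemma \ref{sample}
and (\ref{fourth}), the probability that (\ref{good}) fails for one of
$\pi(F_1),\dots,\pi(F_N),f_\mu$ is therefore at most
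$$2\exp\big\{-(2^{-q}cA-A_1)T\tau^{2-\theta}\big\}+2\exp\{-cAt/A_2\}.$$
Fix $A$ so large that $2^{-q}cA-A_1\geq2$ and $cA/A_2\geq2$. This choice involves
neither $T$ nor $\delta$, and it makes the sum at most $4e^{-2t}<\delta$. With
confidence $1-\delta$, Lemma \ref{convex} now bounds the excess error by $10A\tau$,
which is (\ref{excess}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{HYrate}]
Let $m=2+k-\theta$, and let $s=\frac1m-\frac{k\vartheta}{1+k}$ be the last entry in
the definition of $\Lambda$. Since $m\geq1+k$ and $\vartheta\geq0$, we have
$ms+k\vartheta\leq1$. The last entry of $\vartheta$ gives
$\al-\frac1m\leq\frac{2+k}{1+k}\vartheta$, that is, $\al-s\leq2\vartheta$. Hence
$ms+\frac k2(\al-s)\leq1$, which means $s\leq\frac{2-\al k}{4+k-2\theta}$. Thus
$\Lambda\leq\gamma/(q+w)$.

The left side of (\ref{HYbound}) is at most $2$. So with $C^*=\max\{2,C\}$, the bound
is trivial if $\Lambda\leq0$ or $\log\frac3\delta>T$. Otherwise $\gamma>0$, and the
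right side of (\ref{rate}) is at most $C(T^{-1}\log\frac3\delta)^\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{special}]
As $f_q\in\HK$, (\ref{app}) holds with $\be=1$. By Remark \ref{nonoise}, we may use
(\ref{excess}) with $w=1$ and $p=\infty$. As $k\to0$, the last entry of (\ref{gamma})
then tends to $\frac{q+1}{2q}$, which exceeds
$\al=\eta=\frac{q+\varphi+1}{2(q+\varphi)}$. So $\gamma=\al$ for small $k$. The given
density satisfies (\ref{type}) with $w=\varphi+1$, $a=\frac14$ and
$b=2^{2\varphi+1}$. Theorem \ref{comparison}, with this $w$ and $p=\infty$, turns
(\ref{excess}) into a bound in $L^{q+\varphi+1}_{\rho_X}$ with power index
$\frac\al{q+\varphi+1}=\frac1{2(q+\varphi)}<\frac12$.
\end{proof}

Finally, we show that the power of $\log\frac3\delta$ in (\ref{HYbound}) cannot be
lowered when $\Lambda>\frac12$. This case does occur under the restriction of
\cite{HY}. For example, $q=\frac54$, $w=\frac14$, $p=\infty$, $\al=\be=\eta=1$ and
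$k=\xi=\frac1{10}$ give $\vartheta<0.15$ and $\Lambda>0.59$.

\begin{proposition}\label{sharp}
For every choice of $q>1$ and $w,p,\be,k,\al,\eta,\xi$, there are $\rho$ and $K$
satisfying (\ref{app}), (\ref{cover}) and the noise condition, with the following
property. If
$$\|\pi(\fz)-f_q\|_{L^r_{\rho_X}}\leq C\Big(\log\frac3\delta\Big)^\sigma T^{-\Lambda}$$
holds with confidence $1-\delta$ for all $T$ and $\delta$, with $C$ and $\sigma$
fixed, then $\sigma\geq\Lambda$.
\end{proposition}

\begin{proof}
Let $X$ be a single point and $K=1$, so that $\HK=\RR$. Let $y$ have density
$w2^{w-1}|y|^{w-1}$ on $[-\frac12,\frac12]$. Then $f_q=0$ and $\cD\equiv0$,
(\ref{cover}) holds for every $k>0$, and (\ref{type}) holds with $a=\frac12$ and
$b=2^{w-1}$.

With probability $c_0^T$, where $c_0=\mathrm{Prob}\{y\geq\frac14\}\in(0,1)$, all
$y_i$ are at least $\frac14$. On this event, for large $T$,
$$J'(\tfrac18)\leq-q(\tfrac18-\epsilon)^{q-1}+\la/4<0,$$
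so $\pi(\fz)>\frac18$. For $\delta=c_0^T/2$, this event meets every event of
probability at least $1-\delta$. Hence
$\frac18\leq C(\log6+T\log\frac1{c_0})^\sigma T^{-\Lambda}$ for all large $T$, which
forces $\sigma\geq\Lambda$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACL} P. Alquier, V. Cottet and G. Lecu\'e, Estimation bounds and sharp
oracle inequalities of regularized procedures with Lipschitz loss functions,
{\it Ann. Statist.} {\bf 47} (2019), 2117--2144.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, {\it Concentration
Inequalities}, Oxford University Press, 2013.

\bibitem{CWYZ} D. R. Chen, Q. Wu, Y. Ying and D. X. Zhou, Support vector machine soft
margin classifiers: error analysis, {\it J. Mach. Learn. Res.} {\bf 5} (2004),
1143--1175.

\bibitem{Chinot} G. Chinot, Robust learning and complexity dependent bounds for
regularized problems, arXiv:1902.02238, 2019.

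\bibitem{HY} T. Hu and Y. Yao, Learning rates of regression with $q$-norm loss and
threshold, arXiv:1701.01956, 2017.

\bibitem{SLS} M. Sch\"olpple, F. Liu and I. Steinwart, Self-regularized learning
methods, arXiv:2603.17160, 2026.

\bibitem{SCbook} I. Steinwart and A. Christmann, {\it Support Vector Machines},
Springer, 2008.

\bibitem{SC} I. Steinwart and A. Christmann, Estimating conditional quantiles with
the help of the pinball loss, {\it Bernoulli} {\bf 17} (2011), 211--225.

\bibitem{SHS} I. Steinwart, D. Hush and C. Scovel, An oracle inequality for clipped
regularized risk minimizers, {\it Advances in Neural Information Processing Systems}
{\bf 19} (NIPS 2006).

\bibitem{SS} I. Steinwart and C. Scovel, Fast rates for support vector machines using
Gaussian kernels, {\it Ann. Statist.} {\bf 35} (2007), 575--607.

\bibitem{vdG} S. A. van de Geer, On non-asymptotic bounds for estimation in
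generalized linear models with highly correlated design, {\it IMS Lecture Notes
Monogr. Ser.} {\bf 55} (2007), 121--134.

\bibitem{Vapnik} V. Vapnik, {\it Statistical Learning Theory}, Wiley, 1998.

\bibitem{WYZ} Q. Wu, Y. Ying and D. X. Zhou, Learning rates of least-square
regularized regression, {\it Found. Comput. Math.} {\bf 6} (2006), 171--192.

\bibitem{XHZ} D. H. Xiang, T. Hu and D. X. Zhou, Approximation analysis of learning
algorithms for support vector regression and quantile regression, {\it J. Appl.
Math.} (2012), Article ID 902139.

\bibitem{Zhou} D. X. Zhou, Capacity of reproducing kernel spaces in learning theory,
{\it IEEE Trans. Inform. Theory} {\bf 49} (2003), 1743--1752.

\end{thebibliography}

\end{document}
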